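# Detecting Every Switch of a Sparse Network Topology: A Sharp Threshold for the Number of Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switched structural equation models describe cascades over a network that jumps between sparse topologies while its exogenous inputs stay fixed. If each of the $N$ nodes has at most $K$ in-neighbors, $2K+1$ cascades are known to identify almost every topology. The present paper asks how many are needed to identify all of them, so that no switch goes unnoticed. For adjacency matrices of spectral norm at most $\rho<1$, the answer is $\Theta(\log N)$ if $K\rho^2<1$, $(\log N)^{3+o(1)}$ if $K\rho^2=1$, and $\Theta(N^{\log(K\rho^2)/\log K})$ if $K\rho^2>1$. Undirected networks undergo the same kind of transition at $\rho=2\sqrt{K-1}/K$. The lower bounds hold for every choice of inputs, and for forests with positive weights. The upper bounds are attained by $\ell_1$-norm minimization. If inputs may respond to past observations, $O(\log N)$ cascades suffice for every $\rho<1$.

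## I. Introduction

The links that carry a news story or an infection are usually hidden, and must be inferred from the times at which nodes are reached. These links can change abruptly. Baingana and Giannakis [1] model such changes with a switched structural equation model (SEM), in which a time-invariant matrix $\mathbf X$ of susceptibilities drives a network that jumps between states. Building on [2], they show that inputs of Kruskal rank $2K+1$ identify networks of in-degree at most $K$ with probability one, when edge weights are drawn from a continuous distribution. They also assume that no two states explain the same data.

This guarantee treats the weights as random once $\mathbf X$ is fixed. However, $\mathbf X$ outlives the topologies, and it may be public, as with the search rankings suggested in [1]. Later topologies can therefore form in response to it. It is natural to ask how many cascades make *every* switch visible.

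The closest earlier work besides [1], [2] is that of Hayden *et al.* [3]. They point out that the sensing matrix in network inference is produced by the unknown network itself, show that single-node inputs can fail, and test sequential input designs by simulation. Both [3] and [4] observe that stronger edges make this matrix more coherent. Identifiability for all parameter values is studied for a known graph in [5], and discernibility of a given topology change from trajectories in [6]. Recent results on recovering matrices from matrix-vector products assume a known sparsity pattern [7] or an elliptic geometry [8].

In compressed sensing, guarantees for all signals can require polynomially many measurements [9]–[11]. Those lower bounds use kernel vectors constrained only by their norms. They do not transfer to networks, where a distant node acts only through intermediate nodes, each of which injects an input of its own.

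The present paper makes three contributions. First, it locates a threshold at which the required number of cascades changes from logarithmic to polynomial, and finds its exact order on both sides (Section III). The main tool is a martingale that cancels the inputs of all intermediate nodes at once. Second, a convex program is shown to attain these orders and to tolerate noise (Section IV). Third, the polynomial cost is shown to disappear when inputs are chosen by feedback (Section V).

*Notation.* Bold letters denote matrices and column vectors. The $i$th rows of $\mathbf X$ and $\mathbf Y$ are $\mathbf x_i^\top$ and $\mathbf y_i^\top$, and $\mathbf e_i$ is the $i$th canonical vector. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm. Asymptotic notation refers to $N\to\infty$ with $K,\rho,\kappa$ fixed.

## II. Model and Problem Statement

During interval $t$, the infection times of $N$ nodes by $C$ cascades obey [1]

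$$\mathbf Y_t=\mathbf A^{\sigma(t)}\mathbf Y_t+\mathbf B^{\sigma(t)}\mathbf X+\mathbf E_t, \tag{1}$$

where $\mathbf Y_t,\mathbf X,\mathbf E_t\in\mathbb R^{N\times C}$, and $\sigma(t)$ indexes the active state. Each state $(\mathbf A,\mathbf B)$ satisfies the following.

**as1.** Matrix $\mathbf A$ has zero diagonal and at most $K$ nonzero entries per row.

**as2.** $\|\mathbf A\|\le\rho$, where $0<\rho<1$.

**as3.** Matrix $\mathbf B$ is diagonal, with $1\le b_{ii}\le\kappa$.

Let $\mathcal M_{\rm dir}$ be the class of all such states, with $K\ge2$ and $\kappa\ge1$. Let $\mathcal M_{\rm und}$ be the class of those with symmetric $\mathbf A$, with $K\ge3$ and $\kappa\ge\sqrt2$. Call $\mathbf X$ *separating* for a class if the noise-free response $(\mathbf I-\mathbf A)^{-1}\mathbf B\mathbf X$ is different for any two distinct states in the class. Each noise-free interval then determines its state, and every switch is visible.

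**Problem statement.** Find the least number $C^*$ of columns of a separating matrix.

**Remark 1.** Without either (as2) or the bound $\kappa$, sparsity is of almost no use. If $C\le N-2$, there is a dependency $\sum_{j=1}^m u_j\mathbf x_j=\mathbf 0$, after relabeling, with $m<N$ and all $u_j\neq0$. The path with weights $a_{j,j+1}=u_{j+1}/u_j$ and $\mathbf B=\mathbf I$ gives $\mathbf y_1=\mathbf 0$. An added edge from node $1$ to node $N$ is then invisible, although $\mathbf A$ is nilpotent. Path weights $\pm\rho$ have the same effect if gains proportional to $|u_j|\rho^{-j}$ are allowed.

## III. Uniform Identifiability

Define a branching number $k$ and a decay rate $q\in(0,1)$ by

$$(k,q):=\begin{cases}(K,\ \rho)&\text{for }\mathcal M_{\rm dir},\\[2pt] \big(K-1,\ (1-\sqrt{1-\rho^2})/\rho\big)&\text{for }\mathcal M_{\rm und},\end{cases}$$

and let $\gamma:=kq^2$. In the undirected case, $\rho=2q/(1+q^2)$.

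**Proposition 1.** *For either class, the following hold.*

1. *If $\gamma<1$, then $C^*=\Theta(\log N)$.*
2. *If $\gamma=1$, then $C^*=O(\log^3N)$ and $C^*=\Omega\big((\log N/\log\log N)^3\big)$.*
3. *If $\gamma>1$, then $C^*=\Theta(N^\eta)$, where $\eta:=\log\gamma/\log k$.*

The condition $kq^2=1$ has the form of the Kesten–Stigum threshold [12]. It reads $\rho=1/\sqrt K$ for directed networks. For undirected networks it reads $\rho=2\sqrt{K-1}/K$, the spectral radius of the random walk on the infinite $K$-regular tree [13]. For example, $K=10$ and $\rho=0.9$ give $\eta\approx0.91$ and $\eta\approx0.57$, respectively, whereas $21$ cascades suffice for generic weights.

The result can also be read in terms of $\mathbf F:=\mathbf B^{-1}(\mathbf I-\mathbf A)$, a sparse matrix of bounded condition number. Products of $\mathbf F$ with $2K+1$ fixed vectors in general position always determine it. Above the threshold, products of $\mathbf F^{-1}$ with fixed vectors do so only if there are polynomially many.

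The lower bounds are proved in this section, and the upper bounds in Section IV.

### A. Invisible switches from twin trees

Consider an indexed family of vectors $\mathbf x_j\in\mathbb R^C$. A *$(k,q)$-tree* is a rooted tree on some of the indices, with real labels $u_j$. The root has label $1$, and each node $j$ has a set $\mathrm{ch}(j)$ of at most $k$ children satisfying

$$\sum_{l\in\mathrm{ch}(j)}u_l^2\le q^2u_j^2. \tag{2}$$

The *value* of the tree is $\sum_ju_j\mathbf x_j$. By (2), descendants of a node labeled zero are labeled zero, so all such nodes can be deleted. Two disjoint $(k,q)$-trees with positive labels and equal values are called *twins*.

**Lemma 1.** *If every family of $\lfloor N/2\rfloor$ vectors in $\mathbb R^C$ carries twins, then no $\mathbf X\in\mathbb R^{N\times C}$ is separating. The two indistinguishable states can be taken to be forests with positive weights and the same $\mathbf B$. They differ by rewiring one edge in the directed case, and two edges in the undirected case.*

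**Proof:** *Directed case.* Take twins among the first $\lfloor N/2\rfloor$ rows of $\mathbf X$. Set $\mathbf B=\mathbf I$ and $a_{jl}=u_l/u_j$ for $l\in\mathrm{ch}(j)$. Then
$$u_j\mathbf y_j=u_j\mathbf x_j+\sum_{l\in\mathrm{ch}(j)}u_l\mathbf y_l,$$
so the response of each root equals the value of its tree. Add an edge of weight $\rho$ from one of the two roots to node $N$. Both choices produce the same $\mathbf Y$. For both, the rows of $\mathbf A$ have disjoint supports and norms at most $\rho$, so (as2) holds.

*Undirected case.* Take a pair of twins in each half of the nodes, with values $\mathbf z_1$ and $\mathbf z_2$. For each tree node $j$ and each $l\in\mathrm{ch}(j)$, set

$$\pi_j:=\Big(u_j^2+\sum_{l\in\mathrm{ch}(j)}u_l^2\Big)^{1/2},\qquad b_{jj}:=\sqrt{1+q^2}\,\frac{u_j}{\pi_j},\qquad a_{jl}=a_{lj}:=\frac{u_l^2}{\pi_j\pi_l}.$$

Match the two roots of the first pair with those of the second, and join matched roots $o,o'$ with weight $q/(\pi_o\pi_{o'})$. All other nodes are isolated and have unit gain. The two possible matchings define two states. Degrees are at most $k+1=K$, and (2) gives $1\le b_{jj}\le\sqrt2$.

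To check (as2), take $\mathbf f\in\mathbb R^N$ and write $f_j=\pi_jg_j$ on tree nodes. Use $2|g_jg_l|\le qg_l^2+g_j^2/q$ on tree edges, and $2|g_og_{o'}|\le g_o^2+g_{o'}^2$ on matching edges. This gives

$$|\mathbf f^\top\mathbf A\mathbf f|\le\sum_j\Big(qu_j^2+\frac1q\sum_{l\in\mathrm{ch}(j)}u_l^2\Big)g_j^2\le\frac{2q}{1+q^2}\sum_j\pi_j^2g_j^2\le\rho\|\mathbf f\|^2.$$

The middle inequality holds coefficient by coefficient, where it is a rearrangement of (2).

Now let $\mathbf Y$ be the response of the first state, and write $\mathbf y_j=\pi_j\mathbf g_j$. Multiply the equation of node $j$ by $\pi_j$, and sum over a tree with root $o$ and value $\mathbf z$. All terms belonging to nonroot nodes cancel on the left, leaving
$$\mathbf g_o-q\,\mathbf g_{o'}=\sqrt{1+q^2}\,\mathbf z.$$
Hence both roots of the first pair have $\mathbf g_o=\sqrt{1+q^2}\,(\mathbf z_1+q\mathbf z_2)/(1-q^2)$. Likewise, both roots of the second pair have the same $\mathbf g_o$. The matching enters the equations only through the terms $q\,\mathbf g_{o'}$, so $\mathbf Y$ is also the response of the second state. $\blacksquare$

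### B. Existence of twins

**Proposition 2.** *Fix $k\ge2$ and $q\in(0,1)$. There are $c_0,n_0>0$, depending only on $k$ and $q$, such that every family of $2n$ vectors in $\mathbb R^C$ carries twins in each of the following cases:*

- *(a) $3k^D\le n$ and $C\le(1-q^2)\gamma^D/16$ for some integer $D\ge1$;*
- *(b) $\gamma=1$, $n\ge n_0$, and $C\le c_0(\log n/\log\log n)^3$;*
- *(c) $n\ge n_0$ and $C\le c_0\log n$.*

With $n=\lfloor N/4\rfloor$, Lemma 1 and Proposition 2 give all the lower bounds in Proposition 1. In particular, for $\gamma>1$ and $N\ge12k$, the choice $D=\lfloor\log_k(N/12)\rfloor$ yields

$$C^*>\frac{1-q^2}{16\gamma}\Big(\frac N{12}\Big)^{\eta}.$$

For (a) and (b), it suffices to show that any $n$ vectors carry a $(k,q)$-tree of value zero, with labels of either sign. Indeed, apply this to the differences $\mathbf x_{2j-1}-\mathbf x_{2j}$. From each pair with $u_j\ne0$, place the member with positive coefficient in one copy of the tree, and the other member in a second copy. With labels $|u_j|$, the two copies are twins.

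Part (a) must overcome a circularity. Leaves can cancel the inputs of the internal nodes, but by (2), larger leaf labels force larger internal labels, which must be canceled in turn. The proof lets each internal label grow in magnitude while remaining a martingale. Its first step is a standard trace argument, as in [10]. Repeated correction with random signs is in the spirit of [14].

**Proof of Proposition 2(a):** *Step 1: Choice of nodes.* Let $m:=k^D$. Draw a uniform $m$-subset $\mathcal L$ of the $n$ indices, and a uniform index $p\notin\mathcal L$. Let $\mathbf P$ be the orthogonal projector onto the column space of the $(m+1)\times C$ matrix with rows $\mathbf x_j^\top$, $j\in\mathcal L\cup\{p\}$, and let $\tau:=P_{pp}$.

Since $\operatorname{tr}\mathbf P\le C$, symmetry gives $\mathbb E\tau\le C/m$. By Markov's inequality, some $\mathcal L$ admits at least $(n-m)/2\ge m$ indices $p$ with $\tau\le2C/m\le1/2$. Fix this $\mathcal L$.

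For each such $p$, the vector $(\mathbf I-\mathbf P)\mathbf e_p$ is a linear dependency among the rows. Its $p$th entry and its squared norm both equal $1-\tau$. Therefore

$$\mathbf x_p=\sum_{j\in\mathcal L}h_{pj}\mathbf x_j,\qquad\|\mathbf h_p\|^2=\frac{\tau}{1-\tau}\le\frac{4C}m\le\frac{(1-q^2)q^{2D}}4. \tag{3}$$

Form a complete $k$-ary tree of depth $D$ with leaf set $\mathcal L$. It has fewer than $m$ internal nodes, which can thus be chosen to satisfy (3). Let $o$ be the root, and $\mathcal I$ the set of the other internal nodes.

*Step 2: The martingale.* Keep $u_o=1$, and start from $u_p[0]=0$ for $p\in\mathcal I$. In round $r=0,1,\dots$, label the leaves by

$$\mathbf w[r]:=-\mathbf h_o-\sum_{p\in\mathcal I}u_p[r]\,\mathbf h_p.$$

By (3), the labeled tree has value zero in every round. For an internal node $p$ at depth $d$, define

$$\mu_p[r]:=q^{d-D}\Big(\sum_{\text{leaves }j\text{ below }p}\ \max_{r'\le r}w_j[r']^2\Big)^{1/2}.$$

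Given the past, choose $u_p[r+1]\in\{\pm\mu_p[r]\}$ with mean $u_p[r]$, independently over $p\in\mathcal I$. This is possible because $\mu_p[r]$ is nondecreasing in $r$, so that $|u_p[r]|\le\mu_p[r]$.

Every variable takes finitely many values. The processes $u_p$, the products $u_pu_{p'}$ for $p\ne p'$, and the processes $w_j$ are all martingales. In particular, the variables $u_p[r]$, $p\in\mathcal I$, have mean zero and are uncorrelated.

Let $M_r:=\mathbb E\,\mu_o[r]^2$ and $M_{-1}:=0$. The sum of $\mu_p[r]^2$ over the nodes at depth $d<D$ equals $q^{2d}\mu_o[r]^2$. Hence (3) gives

$$\mathbb E\|\mathbf w[r]\|^2\le\frac{(1-q^2)q^{2D}}4\Big(1+\frac{q^2}{1-q^2}M_{r-1}\Big).$$

Doob's inequality gives $\mathbb E\max_{r'\le r}w_j[r']^2\le4\,\mathbb E\,w_j[r]^2$ for each leaf. Summing over leaves,

$$M_r\le4q^{-2D}\,\mathbb E\|\mathbf w[r]\|^2\le1-q^2+q^2M_{r-1}.$$

By induction, $M_r\le1$ for all $r$.

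*Step 3: The limit.* Write $\mu_p:=\lim_r\mu_p[r]$. By monotone convergence $\mathbb E\mu_o^2\le1$, so some outcome has $\mu_o\le1$. On this outcome all labels are bounded, and they converge along a subsequence. The limiting tree has value zero, with $|u_p|=\mu_p$ for $p\in\mathcal I$ and $u_o=1\ge\mu_o$. By the definition of $\mu_p$, the squared labels of the children of any internal node $p$ sum to at most $q^2\mu_p^2\le q^2u_p^2$. This is (2). $\blacksquare$

Parts (b) and (c) need different arguments, which are given in Appendices A and B.

## IV. Sparsity-Promoting Topology Recovery

Suppose that $\mathbf X$ has independent $\mathcal N(0,1)$ entries, and that each $\mathbf E_t$ has independent $\mathcal N(0,\nu^2)$ entries, independent of $\mathbf X$. For each interval $t$ and node $i$, consider

$$\text{(P1)}\qquad\min_{\mathbf a,\,b}\ \|\mathbf a\|_1\quad\text{s. to}\quad a_i=0,\quad\|\mathbf y_{i,t}-\mathbf Y_t^\top\mathbf a-b\,\mathbf x_i\|\le2\nu\sqrt C.$$

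This is a constrained, single-interval counterpart of the estimator in [1]. For $\nu=0$ it is a linear program. For $N\ge3$, define

$$m_d:=\min\{N,3k^d\},\qquad W:=\sum_{d\ge0}q^d\sqrt{m_d\log(eN/m_d)}.$$

**Proposition 3.** *There is an absolute constant $c_1$ with the following property. Let $0\le\nu\le1/32$ and $C\ge c_1\kappa^2KW^2/(1-\rho^2)$. With probability at least $1-2Te^{-C/32}$, every solution of (P1), for all $i$ and all $t\le T$, satisfies*

$$\|\hat{\mathbf a}-\mathbf a_i^{\sigma(t)}\|\le91\nu,\qquad|\hat b-b_{ii}^{\sigma(t)}|\le64\kappa\nu,$$

*where $\mathbf a_i^{\sigma(t)}$ is row $i$ of $\mathbf A^{\sigma(t)}$. This holds simultaneously for all sequences of states in the class, including those that depend on $\mathbf X$ and on the noise.*

The proof is deferred to Appendix C. Taking $\nu=0$ and $T=1$ shows that $C^*=O(W^2)$.

To evaluate $W$, let $D:=\lfloor\log_k(N/3)\rfloor$. For $d\le D$, one has $\log(eN/m_d)\le1+(D+1-d)\log k$. The terms with $d>D$ sum to $\sqrt N q^{D+1}/(1-q)=O(\gamma^{D/2})$. Thus

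$$W=O\Big(\sum_{d=0}^D\gamma^{d/2}\sqrt{D+1-d}\Big).$$

This is $O(D^{1/2})$ for $\gamma<1$, $O(D^{3/2})$ for $\gamma=1$, and $O(\gamma^{D/2})$ for $\gamma>1$. Squaring completes the proof of Proposition 1.

**Remark 2.** Like the identifiability results in [1], the lower bounds concern the noise-free response. Noise of known distribution also excites the network, and the resulting covariance may carry further information. No lower bound is claimed for methods that use it.

## V. Topology Identification with Feedback

The lower bounds also apply to the total number of columns in any input schedule fixed in advance, since its matrices can be concatenated. They can fail when inputs respond to observations.

Let $N\ge2K+1$, and let $\mathbf Z\in\mathbb R^{N\times(2K+1)}$ have entries $z_{ij}=i^{j-1}$. Steer the response toward $\mathbf Z$ by Richardson's iteration

$$\mathbf X_1=\mathbf 0,\qquad\mathbf X_{t+1}=\mathbf X_t+\omega(\mathbf Z-\mathbf Y_t),\qquad\omega:=\frac{(1-\rho)^2}{2\kappa^2}. \tag{4}$$

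**Proposition 4.** *There is $t_0=O(\log N)$ such that, if any one state of $\mathcal M_{\rm dir}$ remains active for $t_0$ noise-free intervals under (4), then $(\mathbf X_{t_0},\mathbf Y_{t_0})$ determines it.*

**Proof:** For $\mathbf g=(\mathbf I-\mathbf A)^{-1}\mathbf f$, the inequality $\|\mathbf g-\mathbf f\|=\|\mathbf A\mathbf g\|\le\|\mathbf g\|$ gives $\mathbf f^\top\mathbf g\ge\|\mathbf f\|^2/2$. Hence $\mathbf H:=\mathbf B^{1/2}(\mathbf I-\mathbf A)^{-1}\mathbf B^{1/2}$ satisfies $\mathbf f^\top\mathbf H\mathbf f\ge\|\mathbf f\|^2/2$ and $\|\mathbf H\|\le\kappa/(1-\rho)$. It follows that $\|\mathbf I-\omega\mathbf H\|^2\le1-\omega/2$.

Each step of (4) multiplies $\mathbf B^{1/2}(\mathbf Z-\mathbf Y_t)$ by $\mathbf I-\omega\mathbf H$, so
$$\|\mathbf Z-\mathbf Y_t\|\le\sqrt\kappa\,(1-\omega/2)^{(t-1)/2}\|\mathbf Z\|.$$
Any $2K+1$ rows of $\mathbf Z$ have a nonzero integer determinant, and $\|\mathbf Z\|\le N^{2K+1}$. Their least singular value is therefore at least $N^{-2K(2K+1)}$. After $t_0=O(\log N)$ steps, any $2K+1$ rows of $\mathbf Y_{t_0}$ are thus independent.

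The argument now ends as in [1]. Two states consistent with the data satisfy $(\mathbf F-\mathbf F')\mathbf Y_{t_0}=\mathbf 0$, and each row of $\mathbf F-\mathbf F'$ has at most $2K+1$ nonzero entries. So $\mathbf F=\mathbf F'$, and $\mathbf F$ determines $(\mathbf A,\mathbf B)$. $\blacksquare$

## VI. Conclusion

With fixed inputs, the number of cascades needed to see every switch depends on how fast neighborhoods grow relative to how fast influence decays. It is logarithmic when $kq^2<1$ and polynomial when $kq^2>1$, and $\ell_1$-norm minimization attains the optimal order in both regimes. At the threshold, the bounds differ by a factor of order $(\log\log N)^3$. Closing this gap, and finding the optimal number of cascades under feedback, remain open.

## Appendix A: Proof of Proposition 2(b)

The proof uses the following theorem.

**Lemma 2** (Alon [15]). *There is an absolute $c>0$ such that every real $m\times m$ matrix with unit diagonal and off-diagonal entries of magnitude at most $\epsilon$, where $m^{-1/2}\le\epsilon\le1/4$, has rank at least $c\log m/(\epsilon^2\log(1/\epsilon))$.*

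Let $\mathbf X$ have the $n$ given vectors as rows, with $n$ large. As explained in Section III-B, it suffices to build a tree of value zero. Set

$$D:=\lfloor\tfrac14\log_kn\rfloor,\quad d_0:=\lceil\log_k(4\log^3n)\rceil,\quad\lambda:=\frac{D-d_0}{4(d_0+1)},\quad m:=\lceil n^{1/4}\rceil.$$

Then $\lambda=\Theta(\log n/\log\log n)$. For small enough $c_0$, the bound of Lemma 2 with $\epsilon=1/\lambda$ exceeds $C$. Also $C\le\log^3n\le k^{d_0}/4$.

*Step 1: Most vectors have many representations.* Call $j$ *replaceable* if, for every set $\mathcal F$ of at most $\sqrt n$ indices, $\mathbf x_j=\mathbf X^\top\mathbf w$ for some $\mathbf w$ that vanishes on $\mathcal F\cup\{j\}$ and has $\|\mathbf w\|_1\le\lambda$.

If this fails for a set $\mathcal F_j$, convex separation gives $\boldsymbol\phi_j$ with $\boldsymbol\phi_j^\top\mathbf x_j=1$ and $|\boldsymbol\phi_j^\top\mathbf x_l|\le1/\lambda$ for all $l\notin\mathcal F_j\cup\{j\}$. Join two irreplaceable indices $j,l$ if $l\in\mathcal F_j$ or $j\in\mathcal F_l$. This graph has average degree at most $2\sqrt n$.

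It has no independent set of size $m$, because the matrix $[\boldsymbol\phi_j^\top\mathbf x_l]$ on such a set has rank at most $C$ and would contradict Lemma 2. By Turán's theorem, at most $m(2\sqrt n+1)\le n/2$ indices are irreplaceable.

*Step 2: The top of the tree.* Build a complete $k$-ary tree of depth $d_0$ on replaceable indices, with label $k^{-d}$ at depth $d$. Its labels sum to $d_0+1$. Let $\mathbf z$ be its value, and $\mathbf g:=-\mathbf z/(D-d_0)$.

By Step 1, $\mathbf g$ has a representation $\mathbf X^\top\mathbf w$ with $\|\mathbf w\|_1\le1/4$ that avoids any prescribed set of at most $\sqrt n$ indices. Passing to a basic solution of least $\ell_1$ norm, one may assume that $\mathbf w$ has at most $C$ nonzero entries.

*Step 3: The remaining levels.* Levels $d=d_0+1,\dots,D$ will now be added, each contributing exactly $\mathbf g$ to the value. Labels at depth $d$ will have magnitude at most $k^{-d}$. Call a node *full* if equality holds, and let $f_d$ count the full nodes at depth $d$. Only full nodes receive children, which ensures (2) because $q^2=1/k$. The construction maintains $f_d\ge kf_{d-1}-C$, and hence

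$$f_d/k^d\ge1-C\sum_{l>d_0}k^{-l}\ge3/4.$$

To build level $d$, add up $k^d$ representations of $\mathbf g$ whose supports avoid each other and the current tree. These exist because $(C+2)k^D\le\sqrt n$. Their sum $\mathbf w$ satisfies

$$\mathbf X^\top\mathbf w=k^d\mathbf g,\qquad\|\mathbf w\|_\infty\le1,\qquad\|\mathbf w\|_1\le k^d/4.$$

Round $\mathbf w$ twice, by the vertex argument familiar from [16]. First consider vectors $\mathbf w'$, supported within the support of $\mathbf w$, such that $0\le\operatorname{sign}(w_j)w'_j\le1$, $\mathbf X^\top\mathbf w'=k^d\mathbf g$, and $\sum_j\operatorname{sign}(w_j)w'_j=\|\mathbf w\|_1$. A vertex of this polytope has at most $C+1$ fractional entries. Its support therefore has size at most

$$k^d/4+C+1\le3k^d/4\le kf_{d-1}.$$

Enlarge this support with unused indices to a set $\mathcal J$ of size exactly $kf_{d-1}$. Next take a vertex $\mathbf w''$ of the nonempty polytope
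$$\Big\{\mathbf w''\in[-1,1]^{\mathcal J}:\ \sum_{j\in\mathcal J}w''_j\mathbf x_j=k^d\mathbf g\Big\}.$$
All but at most $C$ of its entries are $\pm1$. Attach the elements of $\mathcal J$ to the full nodes at depth $d-1$, $k$ to each, with labels $k^{-d}w''_j$. This level contributes $\mathbf g$, and $f_d\ge kf_{d-1}-C$.

The final tree has value $\mathbf z+(D-d_0)\mathbf g=\mathbf 0$. $\blacksquare$

## Appendix B: Proof of Proposition 2(c)

Let $\theta:=q/\sqrt2$ and $m:=\lfloor n/(2C)\rfloor$. If $C\le\log n/(4\log(1/\theta))$ and $n$ is large, then $m>36\,\theta^{-2C}$.

If all vectors vanish, any two single nodes are twins. Otherwise, choose among them a basis $\mathbf x_{i_1},\dots,\mathbf x_{i_r}$ of their span that has maximal volume, where $r\le C$. By Cramer's rule, every vector in the family has coordinates in $[-1,1]$ in this basis.

From the other indices, form disjoint sets $\mathcal J_0,\dots,\mathcal J_{2C-1}$ of size $m$. To each word $\mathbf j\in\prod_d\mathcal J_d$, associate $\mathbf z(\mathbf j):=\sum_d\theta^d\mathbf x_{j_d}$. Its coordinates lie in $[-4,4]^r$, which is covered by at most $(9\theta^{-2C})^C$ cubes of side $\theta^{2C}$.

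Some cube therefore receives more than $(4m)^C$ of the $m^{2C}$ words. At most $(4m)^C$ words differ from a given word in fewer than $C$ positions. Hence there are words $\mathbf j,\mathbf j'$ that differ exactly at positions $d_1<\dots<d_s$, with $s\ge C$, and satisfy

$$\mathbf z(\mathbf j)-\mathbf z(\mathbf j')=\sum_{l=1}^rw_l\mathbf x_{i_l},\qquad|w_l|\le\theta^{2C}.$$

Form the disjoint paths $j_{d_1},\dots,j_{d_s}$ and $j'_{d_1},\dots,j'_{d_s}$, rooted at their first nodes, and label the $l$th node of each by $\theta^{d_l}$. Attach $i_l$ as a leaf with label $|w_l|$ to the $l$th node of the first path if $w_l<0$, and of the second path if $w_l>0$.

The two trees have equal values. Each node has at most two children, whose labels are at most $\theta$ times its own, so (2) holds. Dividing all labels by $\theta^{d_1}$ gives twins. $\blacksquare$

## Appendix C: Proof of Proposition 3

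Two lemmas are needed. The undirected half of the first uses polynomial approximation of the inverse, an idea due to Demko, Moss and Smith [17].

**Lemma 3.** *For every state in the class, each row of $(\mathbf I-\mathbf A)^{-1}$ can be written as $\sum_{d\ge0}\mathbf w_d^\top$, where $\mathbf w_d$ has at most $m_d$ nonzero entries and $\|\mathbf w_d\|\le\alpha q^d$, with $\alpha:=2/\sqrt{1-\rho^2}$.*

**Proof:** In the directed case, use $\sum_d\mathbf A^d$. A row of $\mathbf A^d$ has at most $K^d$ nonzero entries and norm at most $\rho^d$.

In the undirected case, the generating function of the Chebyshev polynomials $P_d$ of the first kind gives

$$(\mathbf I-\mathbf A)^{-1}=\frac1{\sqrt{1-\rho^2}}\Big(\mathbf I+2\sum_{d\ge1}q^dP_d(\mathbf A/\rho)\Big).$$

Here $\|P_d(\mathbf A/\rho)\|\le1$. Each row of $P_d(\mathbf A/\rho)$ is supported on a ball of radius $d$, which has at most $1+(k+1)(k^d-1)/(k-1)\le3k^d$ nodes. $\blacksquare$

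**Lemma 4** (Gordon [18]; see [19, Thm. 9.21]). *Let $\mathbf G\in\mathbb R^{C\times M}$ and $\mathbf g\in\mathbb R^M$ be standard Gaussian. Let $\mathcal V$ be a set of unit vectors, with width $w(\mathcal V):=\mathbb E\sup_{\boldsymbol\xi\in\mathcal V}\mathbf g^\top\boldsymbol\xi$. For $\tau>0$, with probability at least $1-e^{-\tau^2/2}$,*
$$\inf_{\boldsymbol\xi\in\mathcal V}\|\mathbf G\boldsymbol\xi\|\ge\sqrt{C-1}-w(\mathcal V)-\tau.$$

**Proof of Proposition 3:** Fix $t$ and drop it from the notation. Write $\mathbf E=\nu\mathbf E_0$ with $\mathbf E_0$ standard Gaussian, and let $\mathbf G:=[\mathbf X^\top\ \mathbf E_0^\top]$. For a state and a vector $\mathbf v$, set
$$\mathbf w:=(\mathbf I-\mathbf A^\top)^{-1}\mathbf v,\qquad\boldsymbol\xi(\mathbf v):=(\mathbf B\mathbf w,\ \nu\mathbf w)\in\mathbb R^{2N}.$$
Then $\mathbf Y^\top\mathbf v=\mathbf G\boldsymbol\xi(\mathbf v)$ and $\|\boldsymbol\xi(\mathbf v)\|\ge\|\mathbf v\|/2$.

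*Step 1: A bound uniform over states.* Let $\mathcal V$ consist of the normalized vectors $\boldsymbol\xi(\mathbf v)$, over all states and all nonzero $\mathbf v$ with

$$\|\mathbf v\|_1\le5\sqrt K\|\mathbf v\|. \tag{5}$$

By linearity,
$$\mathbf g^\top\boldsymbol\xi(\mathbf v)/\|\boldsymbol\xi(\mathbf v)\|\le10\sqrt K\max_i|\mathbf g^\top\boldsymbol\xi(\mathbf e_i)|.$$
By Lemma 3, $\boldsymbol\xi(\mathbf e_i)$ is a sum over $d$ of vectors with at most $2m_d$ nonzero entries and norm at most $2\kappa\alpha q^d$. By Gaussian concentration, the set of all $m$-sparse unit vectors in $\mathbb R^M$ has width at most $\sqrt m+\big(2\log\binom Mm\big)^{1/2}\le3\sqrt{m\log(eM/m)}$. Therefore $w(\mathcal V)\le85\kappa\alpha\sqrt K\,W$.

With $c_1=680^2$, this is at most $\sqrt C/4$. Lemma 4 with $\tau=\sqrt C/4$ shows that, with probability at least $1-e^{-C/32}$,

$$\|\mathbf Y^\top\mathbf v\|\ge\sqrt C\,\|\mathbf v\|/8\quad\text{for all states and all }\mathbf v\text{ satisfying (5)}. \tag{6}$$

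Also, every row $\boldsymbol\epsilon_i^\top$ of $\mathbf E$ has norm at most $2\nu\sqrt C$, except with total probability $Ne^{-C/2}$. Since $W^2\ge\log N$, this probability is at most $e^{-C/32}$. Assume both events hold.

*Step 2: The error.* The true row $(\mathbf a,b)$ is feasible for (P1). Let $\mathbf h:=\hat{\mathbf a}-\mathbf a$ and $\beta:=\hat b-b$. Since $\|\hat{\mathbf a}\|_1\le\|\mathbf a\|_1$ and $\mathbf a$ is $K$-sparse, $\|\mathbf h\|_1\le2\sqrt K\|\mathbf h\|$. Define

$$\mathbf v:=\mathbf h+(\beta/b)(\mathbf e_i-\mathbf a).$$

Then $v_i=\beta/b$ and $\mathbf h=(\mathbf v-v_i\mathbf e_i)+v_i\mathbf a$. Because $\|\mathbf a\|\le1$, it follows that $\|\mathbf h\|\le\sqrt2\|\mathbf v\|$. Hence $\|\mathbf v\|_1\le\|\mathbf h\|_1+(1+\sqrt K)|v_i|\le5\sqrt K\|\mathbf v\|$, which is (5).

By (1),
$$\mathbf Y^\top\mathbf v=(\mathbf Y^\top\mathbf h+\beta\mathbf x_i)+v_i\boldsymbol\epsilon_i.$$
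The term in parentheses is the difference of two feasible residuals, so its norm is at most $4\nu\sqrt C$. Now (6) gives $\|\mathbf v\|/8\le4\nu+2\nu\|\mathbf v\|$, and thus $\|\mathbf v\|\le64\nu$. Consequently $\|\mathbf h\|\le91\nu$ and $|\beta|\le64\kappa\nu$. A union bound over $t\le T$ completes the proof. $\blacksquare$
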